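# Hidden Symmetries of Modal Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modal formula can acquire new literal symmetries when fresh atoms are introduced as names for formulas. We determine how much can be gained in this way, for the basic modal logic with finitely many modalities and an optional global axiom. Call an invertible substitution that preserves a formula a *hidden symmetry*. Every hidden symmetry is a product of literal symmetries of clausal encodings. Our main result is a trichotomy: the group of hidden symmetries is finite, or infinite and locally finite, or contains a non-abelian free group. In the first case one encoding displays the whole group. In the other two, no finite family of encodings displays even a generating set. The case can be computed in exponential time, and deciding finiteness is EXPTIME-complete when the axiom is part of the input.

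## 1 Symmetries and Clausal Encodings

Whether a problem looks symmetric depends on how it is written. The clause $p\lor\Box q$ is preserved by no nontrivial permutation of the literals over $p,q$. Yet the value of $p$ is irrelevant wherever $\Box q$ holds, so the substitution $p\mapsto p\oplus\Box q$, with $\oplus$ the exclusive or, preserves its meaning. If we give $p\oplus\Box q$ the name $r$, this substitution becomes the transposition of $p$ and $r$.

In [1], Areces, Hoffmann and Orbe define symmetries of modal CNF formulas as permutations of literals. They prove that these preserve entailment, and detect them by graph automorphism. They close by proposing permutations that also involve modal literals. Naming formulas is a way to obtain such permutations, and it raises a question: *what do the symmetries of all the encodings of a formula generate, and when does one encoding display them all?* Invertible substitutions of modal depth zero were studied by Soncodi [12]. We know of no earlier description of the group at unbounded depth.

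The closest work is in symbolic dynamics. Williams [13] classified one-sided shifts of finite type by splitting and merging states. Boyle, Franks and Kitchens [6] used this method to show that their automorphism groups are generated by elements of finite order; see [5] for a sharper result on full shifts. Aubrun and Béal [2] extended Williams' method to ranked trees.

In this paper we answer the question for the basic multimodal logic with a global axiom. A world has an arbitrary set of successors, and we handle this with graphs whose vertices form a semilattice. With these graphs, the strategy of [13, 6] shows that the symmetries of encodings generate all invertible substitutions preserving the formula. We then prove the trichotomy. Its three cases are distinguished by two reachability conditions in a graph of exponential size.

Section 2 defines hidden symmetries and encodings. Section 3 introduces the graphs. Section 4 proves the generation theorem and Section 5 the trichotomy. Section 6 treats detection, and Section 7 concludes.

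## 2 Specifications and Hidden Symmetries

We assume familiarity with Kripke models, unravelling and (bounded) bisimulation [4]. Fix a finite nonempty set $\mathsf{Mod}$ of modalities. Formulas may contain $\top$ and $\bot$, and $\Diamond\psi$ abbreviates $\bigvee_m\langle m\rangle\psi$.

**Definition 1 (Specification).** A *specification* is a triple $S=(P,\theta,\varphi)$, where $P$ is a finite set of atoms and $\theta,\varphi$ are formulas over $P$. An *$S$-model* is a Kripke model over $P$ in which $\theta$ holds at every world.

The axiom $\theta$ is a single formula, not a schema. Taking $\theta=\top$ gives the formula $\varphi$ in the logic K.

**Definition 2 (Hidden symmetry).** A *translation* $\alpha:S\to S'$ assigns to each $p\in P'$ a formula $p^\alpha$ over $P$. It sends an $S$-model $M$ to the model $\alpha(M)$ on the same frame in which $p$ holds where $p^\alpha$ holds in $M$. We require that $\alpha(M)$ be an $S'$-model, and that $M,w\models\varphi$ iff $\alpha(M),w\models\varphi'$.

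Translations that act in the same way are identified, and they compose as maps on models. An invertible translation is an *isomorphism*. The isomorphisms $S\to S$ are the *hidden symmetries* of $S$. They form a group $\mathrm{Sym}(S)$.

Let $\psi^\alpha$ be the result of substituting $p^\alpha$ for each $p$ in $\psi$. Then $\alpha(M),w\models\psi$ iff $M,w\models\psi^\alpha$. Hence hidden symmetries preserve entailment as in [1]: over $S$-models, $\varphi\models\psi$ iff $\varphi\models\psi^\alpha$. Algebraically, $\mathrm{Sym}(S)$ is the stabilizer of $\varphi$ in the automorphism group of the modal algebra presented by $P$ and $\theta$. If $S$ has no models the group is trivial, and we set this case aside until Section 6.

As in [1], a *modal CNF formula* is a set of clauses. A clause is a set of literals and of formulas $[m]C$ or $\neg[m]C$ with $C$ a clause. By distributivity, every formula is equivalent to a modal CNF formula over the same atoms.

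**Definition 3 (Encoding).** An *encoding* of $S$ is a specification $S'=(P',\theta',\varphi')$ such that $P\subseteq P'$, the formulas $\theta',\varphi'$ are in modal CNF, and forgetting the atoms outside $P$ is an isomorphism $S'\to S$.

A permutation of the literals over $P'$ that commutes with negation and fixes the sets $\theta'$ and $\varphi'$ induces a hidden symmetry of $S$. We say that $S'$ *displays* this symmetry.

We place no bound on the size of an encoding.

**Example 1.** The specification $(\{p,q\},\top,p\lor\Box q)$ has the encoding
$$\theta'=\{\{p,r,\neg\Box q\},\{\neg p,\neg r,\neg\Box q\},\{p,\neg r,\Box q\},\{\neg p,r,\Box q\}\},\qquad \varphi'=\{\{p,\Box q\},\{r,\Box q\}\}.$$
The permutation $(p\ r)(\neg p\ \neg r)$ displays $p\mapsto p\oplus\Box q$.

**Example 2.** Let $\langle\sigma_1,\dots,\sigma_n\rangle$ be a consistent layered symmetry of $\varphi$ in the sense of [1], with $n$ greater than the depth of $\varphi$. Add atoms $d_1,\dots,d_n$. Let $\theta$ say that exactly one of them holds, that successors of $d_i$-worlds satisfy $d_{i+1}$, and that $d_n$-worlds have no successors. Then $p\mapsto\bigvee_i(d_i\land\sigma_i(p))$ is a hidden symmetry of $d_1\land\varphi$ under $\theta$.

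**Proposition 1.** A subgroup $\Gamma\le\mathrm{Sym}(S)$ is displayed by a single encoding iff it is finite.

*Proof.* An encoding has finitely many literals, so the condition is necessary.

Let $\Gamma$ be finite. Take atoms $p_\gamma$ for $p\in P$ and $\gamma\in\Gamma$, with $p_1=p$. Let $\theta_1$ be $\theta\land\bigwedge_{p,\gamma}(p_\gamma\leftrightarrow p^\gamma)$. Each $S$-model $M$ has a unique expansion $M^+$ in which $\theta_1$ holds everywhere.

For $\delta\in\Gamma$, the permutation $\sigma_\delta:p_\gamma\mapsto p_{\gamma\delta}$, read as a substitution, sends $M^+$ to $\delta(M)^+$. So in $M^+$ the formula $\sigma_\delta(\theta_1)$ holds everywhere, and $\sigma_\delta(\varphi)$ is equivalent to $\varphi$. Put $\theta_1$ and $\varphi$ in modal CNF, and set $\theta'=\bigcup_\delta\sigma_\delta(\theta_1)$ and $\varphi'=\bigcup_\delta\sigma_\delta(\varphi)$. This is an encoding. Each $\sigma_\delta$ fixes both sets and induces $\delta$. ∎

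## 3 Type Graphs and Foldings

Semilattices will be finite join-semilattices with a least element $0$. Homomorphisms preserve joins and $0$.

**Definition 4 (Type graph).** A *graph* $G$ consists of a semilattice $L$ of vertices and a finite set $E$ of edges. Each edge $e$ has a source $s(e)\in L$, a target $t_m(e)\in L$ for each $m\in\mathsf{Mod}$, and a colour in $\{0,1\}$.

A *run* is a Kripke frame with a labelling $\rho$ of its worlds by edges such that, for every $w$,
$$s(\rho(w))=\bigvee\{t_m(\rho(v))\mid m\in\mathsf{Mod},\ wR_mv\}.$$
The graph is *trim* if every edge occurs in a run and the targets generate $L$. Edges with the same source, targets and colour are *parallel*. A maximal set of parallel edges is a *bundle*.

We regard $G$ as a specification. Its atoms are the edges, its axiom says that they form a run, and its formula is the disjunction of the edges of colour $1$.

Two operations produce runs from runs. We may replace labels by parallel ones at any set of worlds. We may also *glue*: take a disjoint union of runs, and add a new root whose label and successors satisfy the displayed equation.

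Put $U(e)=\{(m,h)\mid t_m(h)\le s(e)\}$. The *join* of a set of pairs $(m,h)$ means the join of the corresponding $t_m(h)$. In a trim graph $U(e)$ has join $s(e)$. We therefore have a *canonical run* $F(G)$: its worlds are the edges, each labelled by itself, and $eR_mh$ iff $(m,h)\in U(e)$. The labels along a path in any run form a walk in $F(G)$.

**Proposition 2.** A trim graph isomorphic to $S$ can be computed in time $2^{O(|S|)}$.

*Proof.* We use Pratt's elimination of types [11]. Let $B$ be the set of subformulas of $\theta$ and $\varphi$ of the form $[m]\psi$, and let $L$ be its power set. A pair $(v,a)$, listing the true atoms $v\subseteq P$ and the false boxes $a\subseteq B$, gives a truth value to every subformula.

The edges are the pairs that make $\theta$ true. The source of $(v,a)$ is $a$ and its colour is the value of $\varphi$. Its $m$-th target is the set of $[m]\psi\in B$ such that $(v,a)$ makes $\psi$ false. By induction on subformulas, the runs are exactly the labellings of $S$-models by their actual pairs. Both directions of this correspondence are translations.

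Repeatedly delete any edge $e$ for which $U(e)$, computed among the remaining edges, does not have join $s(e)$. No deleted edge occurs in a run, and the surviving edges form a canonical run. Finally, restrict $L$ to the subsemilattice generated by the surviving targets. ∎

From now on all graphs are trim. The next notion is our version of Williams' merging of states.

**Definition 5 (Folding).** A *folding* $f:G\to H$ consists of a surjective homomorphism on vertices and a map on edges, respecting sources, targets and colours, such that:

- **(F1)** for each vertex $a$, the edges with source $a$ are mapped bijectively to the edges with source $f(a)$;
- **(F2)** edges with the same image have the same targets.

A *chain* is a composite of foldings. A graph is *reduced* if every folding out of it is a graph isomorphism.

A folding that is injective on vertices is a graph isomorphism. So every graph has a chain to a reduced graph.

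**Proposition 3.** If $f:G\to H$ is a folding, then $\rho\mapsto f\circ\rho$ is an isomorphism of specifications, which we also call $f$.

*Proof.* Runs go to runs. The map $f$ is onto on edges, so by (F2) we may define $T_m(h)=t_m(e)$ for any $e$ with $f(e)=h$. Given a run $\rho'$ of $H$, put
$$a(w)=\bigvee\{T_m(\rho'(v))\mid m\in\mathsf{Mod},\ wR_mv\}.\tag{1}$$
Then $f(a(w))=s(\rho'(w))$. Any run over $\rho'$ must label $w$ by an edge with source $a(w)$ and image $\rho'(w)$. By (F1) there is exactly one such edge. These edges form a run, and they are defined from $\rho'$ by formulas of depth one. ∎

Every graph $G$ has a largest folding. Let $\mu(a)$ be the multiset recording the targets and colour of each edge with source $a$. Write $a\approx b$ if $\mu(a\lor x)=\mu(b\lor x)$ for all $x\in L$. This is the largest congruence on whose classes $\mu$ is constant.

Choose a representative of each class. Let $G^*$ have vertices $L/{\approx}$ and the edges that leave representatives, with sources and targets taken modulo $\approx$. For each $a$, match its edges with those of its representative, preserving targets and colours. This gives a folding $q:G\to G^*$. The graph $G^*$ is trim because $q$ is onto and sends runs to runs.

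**Proposition 4.** For every folding $f:G\to H$ there are a folding $f':H\to G^*$ and a permutation $\pi$ of the edges of $G$, preserving each bundle, such that $f'f=q\pi$.

*Proof.* If $f(a)=f(b)$, then (F1) matches the edges leaving $a$ with those leaving $b$. Matched edges have the same colour and, by (F2), the same targets. So the kernel of $f$ on vertices is contained in $\approx$, which defines $f'$ on vertices.

Choose a preimage of each vertex of $H$. For an edge $h$ of $H$, let $\hat h$ be the edge over $h$ that leaves the chosen preimage of $s(h)$, and put $f'(h)=q(\hat h)$. This respects sources, targets and colours, and satisfies (F1). If $f'(h_1)=f'(h_2)$, then $\hat h_1$ and $\hat h_2$ have the same targets, and hence so do $h_1$ and $h_2$. Thus $f'$ is a folding.

Both $f'f$ and $q$ map the edges leaving $a$ bijectively to those leaving $q(a)$. So $q\pi=f'f$ for a unique source-preserving permutation $\pi$, and $\pi$ preserves colours. By (F2) for $q$, the edge $\pi(e)$ has the targets of $\widehat{f(e)}$. By (F2) for $f$, these are the targets of $e$. ∎

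In particular, $G$ is reduced iff $\approx$ is the identity.

## 4 Generating the Hidden Symmetries

We first show that foldings account for all isomorphisms, whatever their modal depth.

**Proposition 5.** Let $G,H$ be graphs and $\alpha:G\to H$ an isomorphism of specifications. There are a graph $K$ and chains $f:K\to G$ and $g:K\to H$ with $\alpha=gf^{-1}$.

*Proof.* By a *partition* we mean a partition of the pointed runs of $G$ into finitely many nonempty cells, each defined by a formula and each of constant colour. Given a partition $X$, let $X^+$ be the partition whose cells $(x,a)$ record the $X$-cell $x$ of a world and the set $a$ of pairs $(m,x')$ such that it has an $m$-successor in $x'$.

Define a graph $K(X)$. Its vertices are the subsets of $\mathsf{Mod}\times X$ and its edges are the cells of $X^+$. The edge $(x,a)$ has source $a$, targets $t_m=\{(m,x)\}$ and the colour of $x$. Labelling worlds by their cells is a translation $\kappa_X:G\to K(X)$, and $K(X)$ is trim. Call $X$ *good* if $\kappa_X$ is an isomorphism.

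Let $X_0$ be the partition by the labels of $\rho$, and $Y_0$ the partition by the labels of $\alpha(\rho)$.

**Claim 1.** There are foldings $f_0:K(X_0)\to G$ and $g_0:K(Y_0)\to H$ with $f_0\kappa_{X_0}=1$ and $g_0\kappa_{Y_0}=\alpha$.

Let $f_0$ send a vertex to its join, and $(e,a)$ to $e$. It is onto on vertices because $G$ is trim. By gluing, $(e,a)$ is a nonempty cell whenever $a$ has join $s(e)$, which gives (F1). Condition (F2) is immediate. Since $\alpha$ is a frame-preserving bijection on runs, the same argument in $H$ gives $g_0$. By Proposition 3, it follows that $X_0$ and $Y_0$ are good.

**Claim 2.** Suppose that $X$ is good, $Y$ refines $X$, and $X^+$ refines $Y$. Then there is a folding $f:K(Y)\to K(X)$ with $f\kappa_Y=\kappa_X$. Consequently $Y$ is good.

Let $f$ be induced by inclusion of cells. The image of an edge $(y,b)$ is an $X^+$-cell, and so determines $y$. This gives (F2) and the injectivity in (F1).

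For surjectivity, let $b$ be a vertex of $K(Y)$ and $(x,a)$ an edge with $a=f(b)$. For each $(m,y)\in b$, choose a run $\rho_{m,y}$ of $G$ with a world in $y$. Glue the runs $\kappa_X(\rho_{m,y})$ below a root labelled $(x,a)$, making each chosen world an $m$-successor of the root. Apply $\kappa_X^{-1}$. Translations commute with taking generated submodels, so the result restricts to the runs $\rho_{m,y}$. The $Y^+$-cell of its root therefore has source $b$ and image $(x,a)$. This proves the claim.

Now put $X_{j+1}=X_j^+$ and $Y_{j+1}=Y_j^+$. The partition $X_j$ decides all formulas of depth at most $j$ in $\rho$, and $Y_j$ does the same for $\alpha(\rho)$. As $\alpha^{-1}$ is a translation, some $Y_k$ refines $X_0$.

Let $W_j$ be the coarsest common refinement of $Y_k$ and $X_j$. Then $W_0=Y_k$, and $W_l=X_l$ for large $l$. Moreover $W_j^+$ refines $W_{j+1}$, which refines $W_j$. Apply Claim 2 along the sequences
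$$X_0,\dots,X_l\qquad\text{and}\qquad Y_0,\dots,Y_k=W_0,\dots,W_l=X_l.$$
With Claim 1, we obtain chains $f,g$ out of $K(X_l)$ such that $f\kappa_{X_l}=1$ and $g\kappa_{X_l}=\alpha$. ∎

**Definition 6 (Swap).** Let $C$ be reduced. A *swap* of $C$ is a hidden symmetry $f\,(h\ h')\,f^{-1}$, where $f:K\to C$ is a chain and $h\ne h'$ are parallel edges of $K$. Let $N(C)$ be the group generated by the swaps. Let $Q(C)$ be the finite group of automorphisms of the semilattice of $C$ that preserve the number of edges with each source, targets and colour.

A swap is an involution. It exchanges the distinct parallel labels $f(h)$ and $f(h')$ at certain worlds and changes nothing else.

Fix a linear order on each bundle. Each element of $Q(C)$ extends uniquely to a graph automorphism respecting these orders, so we may regard $Q(C)$ as a subgroup of $\mathrm{Sym}(C)$.

**Theorem 1.** Let $C$ be a reduced graph isomorphic to $S$. Then
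$$\mathrm{Sym}(S)\cong N(C)\rtimes Q(C).$$
In particular, every hidden symmetry of $S$ is a product of symmetries displayed by encodings of $S$.

*Proof.* For chains $f:K\to C_1$ and $g:K\to C_2$ to reduced graphs, write $f\sim g$ if $\iota gf^{-1}\in N(C_1)$ for some graph isomorphism $\iota:C_2\to C_1$. Graph isomorphisms carry swaps to swaps, so $\sim$ is an equivalence relation. It is preserved when both chains are preceded by the same folding.

**Claim.** Any two such chains satisfy $f\sim g$.

We use induction on the number of vertices of $K$, as in Newman's confluence lemma. If $K$ is reduced, both chains are graph isomorphisms and the claim is clear.

Otherwise, fix a chain $u$ from $K^*$ to a reduced graph. Write $f=f_2f_1$, where the folding $f_1$ decreases the number of vertices. Proposition 4 gives $f'f_1=q\pi$. By induction $f_2\sim uf'$, and so $f\sim uq\pi$. As $\pi$ is a product of transpositions of parallel edges, $uq\pi\sim uq$. In the same way $g\sim uq$, which proves the claim.

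By Proposition 5 and the claim, $\mathrm{Sym}(C)$ is generated by $N(C)$ and the graph automorphisms of $C$. The latter normalize $N(C)$. Each of them is an element of $Q(C)$ composed with a permutation inside bundles, and such permutations lie in $N(C)$.

An element of $N(C)\cap Q(C)$ preserves every bundle. It therefore fixes all targets, and these generate the vertices. So the intersection is trivial. The last statement follows from Proposition 1, since swaps and elements of $Q(C)$ have finite order. ∎

## 5 The Three Kinds of Symmetry Group

Fix a reduced graph $C$ isomorphic to $S$, and write $N=N(C)$. The size of $N$ depends on how much a world can see when it cannot distinguish two parallel labels.

**Definition 7 (Cyclic and loose bundles).** Let $\beta$ be a bundle containing distinct edges $e,e'$. Let $D$ be the trim graph obtained from $C$ by deleting $e'$. An edge $h$ of $D$ is *branching* if a proper subset of $U(h)$, computed in $D$, has join $s(h)$.

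- $\beta$ is *cyclic* if $F(D)$ has a nonempty walk from $e$ to $e$.
- $\beta$ is *loose* if $F(D)$ has arbitrarily long walks from $e$ to branching edges.

Singleton bundles are neither cyclic nor loose.

These notions do not depend on the choice of $e,e'$, and cyclicity may equally be tested in $F(C)$. The *blind* version of a run is obtained by replacing $e'$ with $e$ everywhere. A formula is *blind* if its truth depends only on the blind version.

**Proposition 6.** Suppose $\beta$ is cyclic and not loose. Then $\beta=\{e,e'\}$, and each element of $N$ either exchanges $e,e'$ at all worlds of all runs or at none.

*Proof.* No branching edge is reachable from $e$ in $F(D)$, since a walk to it could first go round the cycle any number of times. A third edge in $\beta$ would make the predecessor of $e$ on the cycle branching. Hence $\beta=\{e,e'\}$.

In a run of $D$, the successors of a world with a non-branching label $h$ realize exactly the pairs in $U(h)$. So every world labelled $e$ is bisimilar to the world $e$ of $F(D)$. Call a pair $h\neq h'$ of parallel edges in any graph *forced* if all worlds labelled $h$ or $h'$, in all runs, become bisimilar when $h'$ is replaced by $h$. We have shown that $e,e'$ is forced.

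**Claim.** Let a folding $K\to H$ send parallel edges $\hat h,\hat h'$ to a forced pair $h,h'$. Then $\hat h,\hat h'$ are the only edges over $h,h'$, and they are forced.

In the notation of Proposition 3, $T_m(h)=T_m(h')$ for all $m$. So the vertex $a(w)$ in (1) depends only on the $H$-labels of the successors of $w$, with $h'$ replaced by $h$. Since the pair is forced, $a(w)$ is the same at all worlds labelled $h$ or $h'$. Every edge of $K$ occurs in a run, so (F1) gives the first assertion.

It follows that the $K$-label of a world, with $\hat h'$ replaced by $\hat h$, is determined by the $H$-labels of that world and its successors, with $h'$ replaced by $h$. A bisimulation for the latter labels is therefore one for the former. This proves the claim.

By induction along a chain, the only swap that affects $\beta$ is the transposition $(e\ e')$ itself. The proposition follows. ∎

**Proposition 7.** If no bundle is loose, then $N$ is finite.

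*Proof.* Elements of $N$ keep every label in its bundle. By Proposition 6 they have at most two behaviours on a cyclic bundle. The new label of a world depends only on its bisimulation type. So it suffices to show that there are finitely many types with label $e$, when $e$ lies in a non-cyclic bundle with a second edge $e'$.

Neither $e$ nor $e'$ can occur strictly below such a world, so we may work in $D$. For $h$ reachable from $e$, let $b(h)$ be the greatest length of a walk from $h$ to a branching edge, or $-1$ if there is none. It is finite because the bundle is not loose.

If $b(h)=-1$, every world labelled $h$ is bisimilar to $h$ in $F(D)$. Otherwise, all possible successor labels have smaller $b$. A type is determined by its label and its sets of successor types, so induction on $b$ finishes the proof. ∎

**Proposition 8.** If no bundle is both loose and cyclic, then $N$ is locally finite.

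*Proof.* Let $\Gamma\le N$ have a finite generating set, closed under inverses and given by formulas of depth at most $d$.

Put $r(h)=0$ if the bundle of $h$ is a singleton or cyclic. Otherwise, let $r(h)$ be one more than the number of edges reachable from $h$ by nonempty walks in $F(C)$. If $r(h)>0$ and $h'$ is so reachable, then $r(h')<r(h)$. Indeed, either $r(h')=0$ or $h'$ is not reachable from itself.

**Claim.** Each $\alpha\in\Gamma$ gives the same new label to any two $d\,r(h)$-bisimilar worlds labelled $h$.

For $r(h)=0$ this is trivial or follows from Proposition 6. For the other labels we use induction on word length, the identity being clear. Write $\alpha=\gamma\alpha'$ with $\gamma$ a generator.

By induction, $\alpha'$ gives the two worlds the same label. After $i$ rounds of the bisimulation game, where $1\le i\le d$, the matched worlds are still $d(r(h)-1)$-bisimilar. Their common label $h'$ has $r(h')<r(h)$, so $\alpha'$ gives them the same label too. Thus the original worlds are $d$-bisimilar after $\alpha'$ is applied, and $\gamma$ labels them alike. This proves the claim.

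There are finitely many classes of bisimilarity at any fixed depth. Hence $\Gamma$ is finite. ∎

We now construct symmetries from a loose bundle. Keep the notation $e,e',D$ of Definition 7. Exchanging $e$ and $e'$ at the worlds that satisfy a formula $\psi$ is a translation $C\to C$. If it never changes the truth set of $\psi$, it is its own inverse, and so is a hidden symmetry.

Call a world with blind label $h$ *deficient* if the blind labels of its successors realize only a proper subset of $U(h)$, computed in $D$. This is expressed by a blind formula $\delta$ of depth one. The blind formulas
$$\lambda_n=\Diamond^n\delta\land\bigwedge_{i<n}\neg\Diamond^i\delta$$
are mutually exclusive, and $\lambda_n$ has depth $n+1$.

For infinitely many $n\ge1$ there is a walk $e=h_0,\dots,h_n$ in $F(D)$ with $h_n$ branching. Form a finite run $M_n$ by adding worlds $w_0,\dots,w_n$ to $F(D)$, with $w_i$ labelled $h_i$:

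- For $i<n$, the world $w_i$ has all the successors of $h_i$. It also has $w_{i+1}$ as a successor, along the modality used by the walk.
- The successors of $w_n$ form a proper subset of $U(h_n)$ with join $s(h_n)$.

The only deficient world is $w_n$. So $w_i$ satisfies $\lambda_{n-i}$. In particular $w_0$, which has no predecessor, is the only world satisfying $\lambda_n$.

The next proof adapts the use of signs of permutations of periodic orbits [7].

**Proposition 9.** If some bundle is loose, then $\mathrm{Sym}(C)$ maps onto $(\mathbb Z/2)^r$ for every $r$. In particular, it is not finitely generated.

*Proof.* Let $Z_k$ be the finite set of bisimulation types of worlds in runs of $C$ with at most $k$ worlds. A type belongs to $Z_k$ iff at most $k$ types, including itself, are reachable from it. Hidden symmetries preserve frames and bisimilarity, so they permute $Z_k$. Let $\mathrm{sgn}_k$ be the sign of this action.

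Take one of the runs $M_n$. Let $z$ be the type of $w_0$, and $z'$ its type after it is relabelled $e'$. These types have the same proper descendants, none of which satisfies $\lambda_n$. So they reach the same number $k$ of types, and $k>n$. Both belong to $Z_k\setminus Z_{k-1}$. Any type having $z$ or $z'$ as a proper descendant reaches more than $k$ types, and so lies outside $Z_k$.

Types of finite models are separated by formulas. For $y\in Z_k$, choose $\chi_y$ defining $y$ within $Z_k$. Let $\xi$ be the conjunction of $e\lor e'$ with all the formulas $\langle m\rangle\chi_y$ and $\neg\langle m\rangle\chi_y$ that are true at $z$. Within $Z_k$ it defines $\{z,z'\}$. Let $j$ be its depth, and let $\tau$ exchange $e,e'$ at the worlds satisfying
$$\psi=\xi\land\lambda_n\land\bigwedge_{1\le i\le j}\neg\Diamond^i\lambda_n.$$

The conjuncts after $\xi$ are blind. Where they hold, $\tau$ changes no label reached in $1,\dots,j$ steps, and so it preserves the value of $\xi$. Hence $\tau$ preserves the truth set of $\psi$ and is a hidden symmetry.

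Both $z$ and $z'$ satisfy $\psi$, and no type in $Z_k$ has a proper descendant that does. So $\tau$ acts on $Z_k$ as the transposition $(z\ z')$. Thus $\mathrm{sgn}_k(\tau)=-1$, while $\mathrm{sgn}_i(\tau)=1$ for $i<k$.

This works for infinitely many $k$. For any $r$ of these values, the corresponding symmetries have a triangular matrix of signs. So these $r$ signs define a surjection onto $(\mathbb Z/2)^r$. ∎

The last construction follows the marker argument for free products in [8].

**Proposition 10.** If some bundle is loose and cyclic, then $\mathrm{Sym}(C)$ contains $\mathbb Z/2*\mathbb Z/2*\mathbb Z/2$.

*Proof.* Choose runs $M_{n_1},M_{n_2},M_{n_3}$ with $n_1<n_2<n_3$. Choose $\ell>n_3+1$ such that $F(D)$ has a walk of length $\ell$ from $e$ to $e$. Put $\chi_i=(e\lor e')\land\lambda_{n_i}$, and let $\tau_i$ exchange $e,e'$ at the worlds satisfying
$$\chi_i\land\Diamond^\ell(e'\land\neg\chi_i).$$
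The formula $\chi_i$ is blind and $\tau_i$ changes only $\chi_i$-worlds. So $\tau_i$ preserves the displayed condition, and is a hidden symmetry with $\tau_i^2=1$.

Consider a nonempty word $\tau_{i_1}\cdots\tau_{i_r}$ in which adjacent indices differ, and choose $i_{r+1}\ne i_r$. For $1\le j\le r+1$, take the unravelling of $M_{n_{i_j}}$ from $w_0$, and call its root $v_j$. Each of these trees has a node labelled $e$ at depth $\ell$. For $j=r,\dots,1$, replace the subtree at one such node of the $j$-th tree by the tree rooted at $v_{j+1}$.

The result is a run. By the choice of $\ell$, each $v_j$ satisfies $\chi_{i_j}$. Relabel $v_{r+1}$ by $e'$; no other world has this label.

We claim that after $\tau_{i_j}\cdots\tau_{i_r}$ is applied, the worlds labelled $e'$ lie among $v_j,\dots,v_{r+1}$ and include $v_j$. This follows by downward induction on $j$. A step can change only worlds exactly $\ell$ levels above an $e'$-world. Moreover $\tau_{i_j}$ does change $v_j$, because $v_{j+1}$ then satisfies $e'\land\neg\chi_{i_j}$.

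The whole word therefore changes the label of $v_1$, and is not the identity. ∎

We can now prove the main result.

**Theorem 2.** Let $S$ be a specification and $C$ a reduced graph isomorphic to it.

1. If no bundle is loose, then $\mathrm{Sym}(S)$ is finite. One encoding displays all hidden symmetries.
2. If some bundle is loose but no loose bundle is cyclic, then $\mathrm{Sym}(S)$ is infinite and locally finite. Every finite set of hidden symmetries is displayed by a common encoding.
3. If some bundle is loose and cyclic, then $\mathrm{Sym}(S)$ contains a non-abelian free group. There are two involutions, each displayed by an encoding, whose product is displayed by none.

In cases 2 and 3, the symmetries displayed by finitely many encodings never generate $\mathrm{Sym}(S)$.

*Proof.* By Theorem 1, $N$ has finite index. So finiteness and local finiteness pass from $N$ to $\mathrm{Sym}(S)$. Case 1 follows from Proposition 7, and case 2 from Propositions 8 and 9. In case 3, Proposition 10 shows that $\tau_1\tau_2$ and $\tau_2\tau_3$ freely generate a free group. The statements about encodings follow from Propositions 1 and 9. ∎

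All three cases occur with one modality and $\varphi=\top$. In each example below, the graph of Proposition 2 is already reduced.

**Example 3.** Let $P=\{p\}$ and $\theta=\neg\Box\bot$. The graph has vertices $0<1$ and two parallel edges from $1$ to $1$. Their bundle is cyclic and not loose, and $Q$ is trivial. By Proposition 6, the only invertible one-variable substitutions of KD are $p\mapsto p$ and $p\mapsto\neg p$. This is a modal counterpart of Hedlund's theorem on the one-sided binary shift [10].

**Example 4.** Let $P=\{p,q\}$ and $\theta=\Box\neg p\land(q\to p)$. There is one edge from $0$ to $0$, which is branching, and there are two parallel edges from $0$ to $1$. Their bundle is loose and not cyclic, so this is case 2.

For $\theta=\top$ and $n\ge1$ atoms, the graph has one vertex and $2^n$ parallel loops. The bundle is cyclic. It is also loose, because the empty set has join $0$.

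**Corollary 1.** For every $n\ge1$, the automorphism group of the free modal algebra on $n$ generators is generated by involutions, is not finitely generated, and contains a non-abelian free group.

## 6 Hidden Symmetry Detection

There are infinitely many encodings and no bound on the depth of a hidden symmetry. The reduced graph nevertheless makes the following questions decidable.

**Theorem 3.** For each finite nonempty $\mathsf{Mod}$, the case of Theorem 2 that applies to $S=(P,\theta,\varphi)$ can be computed in time $2^{O(|S|)}$. Each of the following problems, with $S$ as input, is EXPTIME-complete:

- (a) Does one encoding display all hidden symmetries?
- (b) Is every hidden symmetry displayed by some encoding?
- (c) Does some encoding display a nontrivial hidden symmetry?

*Proof.* Compute the graph of Proposition 2. If no edge survives, the group is trivial. Otherwise iterate $G\mapsto G^*$ until the graph is reduced. Each step takes time polynomial in the graph, and there are at most $|L|$ steps.

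An edge $h$ is branching iff removing a single pair from $U(h)$ preserves the join. A bundle is loose iff some walk from $e$ reaches a cycle and then a branching edge. These conditions and cyclicity can be tested in polynomial time. Problem (a) asks for case 1, and problem (b) for case 1 or 2.

By Theorem 1, problem (c) asks whether some bundle has two edges or $Q(C)$ is nontrivial. The group $Q(C)$ is the automorphism group of a relational structure of fixed arity and size $2^{O(|S|)}$. Its nontriviality reduces in polynomial time to graph isomorphism. Babai [3] decides isomorphism of $n$-vertex graphs in time $\exp((\log n)^{O(1)})$, so (c) is in EXPTIME.

For hardness, we use the following EXPTIME-complete problem [9]: given a unimodal formula $\theta$, decide whether it holds at every world of some Kripke model. Take fresh atoms $g,p,q$. Form $\theta^g$ by recursively replacing each $\Box\psi$ with $\Box(g\to\psi^g)$. Let $S$ have the atoms of $\theta$ together with $g,p,q$, the axiom $\theta^g$ and the formula $\top$.

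An $S$-model yields a model of $\theta$ when we keep only the arrows into $g$-worlds. So if $\theta$ has no model, $\mathrm{Sym}(S)$ is trivial.

Suppose $\theta$ has a model. Make $g$ true throughout it and choose a world $u$. Add an infinite path of worlds at which $g$ is false, each with the remaining valuation and the successors of $u$. Unravelling gives a tree $S$-model of unbounded depth, on which $p$ and $q$ are unconstrained.

The substitution $\alpha:(p,q)\mapsto(q\oplus\Diamond p,\ p)$, fixing the other atoms, is invertible. Make $q$ false everywhere and $p$ true at a single world of depth $n$. For $j\le n$, after $j$ applications of $\alpha$ the least depth of a $p$-world is $n-j$. So $\alpha$ has infinite order, and $S$ is in case 3.

Each of (a), (b) and (c) has opposite answers in these two situations. Since EXPTIME is closed under complement, all three are EXPTIME-hard. ∎

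## 7 Conclusions and Further Work

Once formulas may be named, the literal symmetries of [1] generate every invertible substitution that preserves a formula. Either one encoding displays them all or no finite family generates them, and a graph of exponential size tells us which.

Our proofs use the freedom to glue runs and to unravel them. They do not cover nominals, the universal modality or frame conditions such as transitivity. The hardness proof uses a global axiom, and we leave open the exact complexity for $\theta=\top$. We also leave open whether one can decide if a *given* hidden symmetry is displayed by some encoding. By Proposition 1, this is the problem of deciding whether it has finite order.
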